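# Staged Learning Without the Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langford's Staged Learning model shows how many examples can be saved when tasks are arranged in a known hierarchy. He asked what can be done when nobody supplies the hierarchy. We answer this for hierarchies of linear representations of any depth and shape. If the tasks share an input distribution and may receive unequal numbers of examples, one polynomial time learner exploits every such hierarchy without being told it. At fixed accuracy, it uses as many examples as the hierarchy has parameters, up to logarithmic factors. In general that many are needed even when the hierarchy is known. No separation, diversity or distributional assumption is made. Under the partite planted clique conjecture, both conditions are necessary: without either one, a hidden hierarchy can be useless to every efficient learner, although knowing it would give an exponential saving.

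## 1. Introduction

Baxter [4] showed that related tasks can share the cost of learning a bias. Langford [14] extended this to tasks grouped into families, families of families, and so on. His learner is given the grouping, and every task has the same number of examples. He closed by asking for a theory of deducing the hierarchy automatically, and for bounds which allow unequal numbers of examples. We show that the two questions are linked. Unequal sample sizes are what allow an efficient learner to do without the hierarchy.

The obstacle is computational. A tree on $T$ tasks can be described in $O(T\log T)$ bits, so a search over all trees costs only $O(\log T)$ extra examples per task at fixed accuracy. Practical methods for fitting a latent tree exist [9, 18], but they do not guarantee this cost in polynomial time.

The efficient learners we know of that have guarantees handle shallow structure. They assume one shared subspace [2, 7, 17], a subspace subdivided into pieces of constant dimension [2], or clusters of identical tasks [10, 13]. Generalization bounds for unequal sample sizes are given in [19].

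Informally, our model is a tree with the tasks at its leaves. The tasks below a node $v$ lie near a space of functions of dimension $r_v$. The learner is told neither the tree, nor the spaces, nor their dimensions.

### 1.1. An example: A halving hierarchy

Take $d^2$ tasks in a $d$-dimensional space. Split them into four families, each lying in a subspace of dimension $d/2$. Split each family in the same way, and continue down to single tasks. The number of parameters per task depends on how much of this structure is used:

- With separate tasks, or one shared subspace, it is $d$.
- With the families at depth $\ell$ only, it is $d/2^\ell+2^\ell\ge2\sqrt d$.
- With the whole tree, it is $2\log_2d$.

Our learner sees only an unordered list of tasks. At fixed accuracy it uses $\operatorname{polylog}d$ examples per task on average.

### 1.2. Main results

Suppose some base learner can learn any one task from $n$ examples. Let $R$ be the sum of $r_v$ over the children of the root. Let $W$ be the sum of $r_v\,r_{\mathrm{parent}(v)}$ over all deeper nodes. We prove the following.

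1. A polynomial time learner reaches squared error $\epsilon$ on every task with $\tilde O(nR+W/\epsilon^2)$ examples in total. It takes the tasks in any order, and needs to know their noise variances (Theorem 2).
2. Sample sizes can instead be drawn in advance from a long-tailed distribution. This gives average error $\epsilon$, needs no knowledge of the noise, and costs another factor of $1/\epsilon$ (Theorem 3).
3. At fixed accuracy these bounds cannot in general be improved by more than logarithmic factors, even by a learner which knows the tree (Proposition 1).
4. Under the partite planted clique conjecture, no such result holds with equal sample sizes. Nor does it hold, with any sample sizes, when each task has its own input distribution (Theorem 4).

On the instances of Theorem 4(a), the number of examples per task is as follows.

| tree | sample sizes | time | examples per task |
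|---|---|---|---|
| ignored | equal | polynomial | $k\operatorname{polylog}k$ |
| known | equal | polynomial | $\operatorname{polylog}k$ |
| hidden | equal | unlimited | $\operatorname{polylog}k$ |
| hidden | equal | polynomial | more than $k$ |
| hidden | unequal | polynomial | $\operatorname{polylog}k$ on average |

### 1.3. Paper organization

Section 2 states a single-task bound which is used at every stage. Section 3 treats one family of tasks, and Section 4 treats arbitrary hierarchies. Section 5 proves the lower bounds. Section 6 gives examples and Section 7 lists what remains open. The appendices collect the notation and prove the bound of Section 2.

## 2. Preliminaries

### 2.1. Framework

Let $P$ be any distribution on an input space $X$, and let $\|\cdot\|$ be the norm of $L^2(P)$. The tasks are functions $f_1,\dots,f_T:X\to[-1,1]$. An example of task $t$ is a pair $(x,y)$ with $x\sim P$, $y\in[-1,1]$ and $\mathbb E[y\mid x]=f_t(x)$. Examples are independent. The *error* of a predictor $g$ on task $t$ is $\|g-f_t\|^2$, which is its excess squared loss.

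Fix $\epsilon,\beta\in(0,1)$. We are given a *base learner*. From $n\ge2$ examples of any one of the tasks, it returns $g:X\to[-1,1]$ whose error is at most $\epsilon/4$ with probability at least $1-\beta$. It may use any method. In running times, a call to it or an evaluation of its output counts as one step. The notation $\tilde O$ hides powers of $\log(Tn/\epsilon\beta)$.

### 2.2. Learning from the predictors of other tasks

Suppose we hold a dictionary of predictors $g_1,\dots,g_m:X\to[-1,1]$, and write $h_c=\sum_sc_sg_s$. Let $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise. Given $N$ examples of a task $f$ and a number $\lambda>0$, minimize

$$\frac1N\sum_{i=1}^N\big[\psi(h_c(x_i))-2y_ih_c(x_i)\big]+\lambda\|c\|_1$$

over $\|c\|_1\le1/\lambda$, to within $\lambda$. Return $h_c$ clipped to $[-1,1]$. We call this convex program *aggregation*. It takes polynomial time. An empty dictionary gives the predictor $0$.

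### 2.3. Aggregation Theorem

**Theorem 1.** *There is a constant $C_0$ such that, if $\lambda\ge C_0\sqrt{\ln(2mN/\beta)/N}$, then with probability at least $1-\beta$ aggregation returns $g$ with*

$$\|g-f\|^2\le\|h_c-f\|^2+4\lambda(1+\|c\|_1)\qquad\text{for all }c\in\mathbb R^m.$$

*Proof.* See Appendix B. ∎

This is the usual slow-rate bound for the Lasso (see [15]), with the matching loss of [1] in place of squared loss. Two of its properties matter here. Irrelevant predictors enter only through $\ln m$, and the approximation error has coefficient exactly one.

## 3. Learning to Learn

### 3.1. Model

A *family* of width $r$ and slack $\eta$ is a set of tasks which all lie within distance $\eta$ of a subspace $V\subset L^2(P)$ of dimension at most $r$.

### 3.2. Mapping

We map learning within a family onto Theorem 1. The next two lemmas show that a member of a family is usually close to a combination of predictors for other members, with $\|c\|_1^2$ about $r$. Aggregation then learns it from about $r$ examples, even if the dictionary mostly consists of predictors for other families. The coefficients in the lemmas are used only in the analysis.

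The first lemma handles tasks which arrive in an arbitrary order.

**Lemma 1.** *Let $f_1,\dots,f_m$ belong to a family of width $r$ and slack $\eta$. Suppose $\|g_t-f_t\|\le\rho$ for all $t$, where $\rho>0$. If $0<\delta\le1/2$ and*

$$m>\frac{3r}{\delta}\ln\Big(1+\frac1{\delta\rho^2}\Big),$$

*then there are an index $t$ and coefficients $c$ with*

$$\Big\|f_t-\sum_{s<t}c_sg_s\Big\|\le(1+\delta)(\rho+\eta)+\eta,\qquad\|c\|_1\le\sqrt{2m/\delta}.$$

*Proof.* Let $\bar f_t$ be the projection of $f_t$ on $V$. Put $\tau=\rho+\eta$ and $\mu=\delta\tau^2$. Then $\|\bar f_t\|\le1$ and $\|g_t-\bar f_t\|\le\tau$. For $u\in V$ define

$$E_t(u)=\min_c\Big\{\Big\|u-\sum_{s\le t}c_sg_s\Big\|^2+\mu\|c\|_2^2\Big\},\qquad Q_t(u)=E_t(u)+\mu\|u\|^2.$$

These are quadratic forms on $V$, and

$$(1+\mu)I=Q_0\succeq Q_1\succeq\dots\succeq Q_m\succeq\mu I.$$

Taking $c_t=1$ and all other coefficients zero gives $E_t(\bar f_t)\le(1+\delta)\tau^2$. Hence $Q_t(\bar f_t)\le2\tau^2$.

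Suppose that $E_{t-1}(\bar f_t)>(1+2\delta)\tau^2$ for every $t$. Then

$$Q_{t-1}(\bar f_t)>Q_t(\bar f_t)+\delta\tau^2\ge(1+\delta/2)\,Q_t(\bar f_t).$$

All eigenvalues of $Q_t^{-1/2}Q_{t-1}Q_t^{-1/2}$ are at least $1$, and this inequality shows that one of them is at least $1+\delta/2$. So $\det Q_{t-1}\ge(1+\delta/2)\det Q_t$. Multiplying over $t$ gives

$$(1+\delta/2)^m\le(1+1/\mu)^r.$$

Since $\ln(1+\delta/2)\ge\delta/3$ and $\mu\ge\delta\rho^2$, this contradicts the assumption on $m$.

Thus $E_{t-1}(\bar f_t)\le(1+2\delta)\tau^2$ for some $t$. The minimizing $c$ approximates $\bar f_t$ to within $(1+\delta)\tau$, and it has $\|c\|_2^2\le2/\delta$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

The second lemma handles a dictionary chosen at random.

**Lemma 2.** *Let $f_1,\dots,f_m$ form a family of width $r$ and slack $\eta$, and fix $g_1,\dots,g_m$ of norm at most $1$. Let $S$ contain each index independently with probability $p$. There are coefficient vectors $c_1,\dots,c_m$, supported on $S$, such that*

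$$\mathbb E\sum_t\Big\|f_t-\sum_sc_{ts}g_s\Big\|^2\le\sum_t\|f_t-g_t\|^2+m\eta^2+r\Big(\frac1p-1\Big),\qquad\mathbb E\sum_t\|c_t\|_1\le m\sqrt r.$$

*Proof.* Let $\bar f_t$ be the projection of $f_t$ on $V$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{(\langle\bar f_t,u\rangle)_{t\le m}:u\in V\}$. Its rank is at most $r$, so $\sum_{t,s}\Pi_{ts}^2\le r$.

The matrix $\Pi$ also acts as an orthogonal projection on $m$-tuples of functions, and it fixes $\bar F=(\bar f_t)$. Writing $F=(f_t)$ and $G=(g_t)$, we get

$$\|\Pi G-F\|^2=\|\Pi(G-F)\|^2+\|(I-\Pi)(F-\bar F)\|^2\le\|G-F\|^2+m\eta^2.$$

Set $c_{ts}=\Pi_{ts}\mathbf 1[s\in S]/p$. The function $\sum_sc_{ts}g_s$ has mean $(\Pi G)_t$ and variance at most $(1/p-1)\sum_s\Pi_{ts}^2$. Summing over $t$ proves the first claim. For the second, $\mathbb E\sum_t\|c_t\|_1=\sum_{t,s}|\Pi_{ts}|\le m\sqrt r$ by Cauchy–Schwarz. ∎

### 3.3. Comparison with previous work

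Expressing a point through other points with an $\ell_1$ penalty is the idea behind sparse subspace clustering [11]. Pentina and Urner [16] use weighted votes of earlier predictors in lifelong learning. The determinant potential in Lemma 1 is familiar from second-order online learning [8], and the sampling in Lemma 2 follows Frieze, Kannan and Vempala [12].

The lifelong learners of [2, 7] learn their stored tasks to an accuracy which is finer than the target by a power of the dimension $r$. In a deep hierarchy such losses would multiply from level to level. In Lemmas 1 and 2, the error of the dictionary is passed on with a factor of $1+\delta$ and of $1$ respectively. This is what permits arbitrary depth.

## 4. Staged Learning

### 4.1. Model

A *hierarchy of slack $\eta$* is a rooted tree whose leaves are the $T$ tasks. Each node $v$ other than the root has an integer width $r_v\ge1$, and the tasks below $v$ form a family of width $r_v$ and slack $\eta$. Leaves have width $1$. The tree may have any depth and need not be balanced. Define

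$$R=\sum_{v\text{ a child of the root}}r_v,\qquad W=\sum_{v\text{ at depth}\ge2}r_v\,r_{\mathrm{parent}(v)}.$$

The quantity $nR+W$ counts the cost of describing the hierarchy. Each top-level feature is charged as one task learned from scratch, and each deeper node is a matrix applied to the features of its parent. Our bounds hold for every fixed collection of tasks. They therefore also apply to tasks drawn by Langford's hierarchical sampling process.

### 4.2. Mapping

The learner cannot see the levels of the tree, so it uses stages indexed by powers of two. For a sufficiently large constant $C$, put

$$L=\lceil\log_2n\rceil,\qquad\Lambda=\ln\frac{64Tn}{\epsilon\beta},\qquad a=\Big\lceil\frac{CL^4\Lambda^2}{\epsilon^2}\Big\rceil,\qquad n_j=\min\{n,a2^j\}.$$

Let $J\le L$ be the least index with $n_J=n$.

| | stage $j<J$ | stage $J$ |
|---|---|---|
| method | aggregation with $\lambda_j=C_0\sqrt{\Lambda/n_j}$ | base learner |
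| examples for fitting | $a2^j$ | $n$ |
| families used in the analysis | width at most $2^j$ | none |

None of these choices depends on the hierarchy. Dictionaries will have at most $T$ members, so Theorem 1 applies at each stage $j<J$.

For the analysis, fix a hierarchy. On the path to each task, take the highest non-root node of width at most $2^j$. These nodes form a set $\mathcal C_j$ whose families partition the tasks. Define

$$M_j=\sum_{v\in\mathcal C_j}r_v,\qquad B=nR+2aW=\tilde O(nR+W/\epsilon^2).$$

**Lemma 3.** *We have $n_0T\le B$, and $n_{j+1}M_j\le B$ for every $j$.*

*Proof.* Each leaf contributes at least $1$ to $R+W$, so $n_0T\le nR+aW$. The parent of a node in $\mathcal C_j$ is either the root or has width greater than $2^j$. Hence $M_j\le R+W/2^j$. Multiply by $n_{j+1}=\min\{n,a2^{j+1}\}$. ∎

### 4.3. Convergence theorems

The first learner takes the tasks one at a time and doubles its sample until it succeeds. The protocol of trying a cheap fit before learning from scratch is that of Balcan, Blum and Vempala [2]. To recognize success, this learner needs the noise variance $\sigma_t^2=\mathbb E(y-f_t(x))^2$, which is zero for noiseless labels.

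Put $\rho_j=\sqrt\epsilon\,\big(1-\frac j{2L}\big)$ and $\alpha=\frac\epsilon{24L}$.

**Doubling learner.** For each task $t$ in turn, do the following for $j=0,\dots,J-1$.

1. Aggregate the predictors of all earlier tasks on $n_j$ fresh examples, obtaining $g$.
2. Estimate the error of $g$ by its mean squared loss on $n_j$ more examples, minus $\sigma_t^2$.
3. If the estimate is at most $\rho_j^2-\alpha$, accept $g$ and move to the next task.

If every stage rejects, use the base learner.

**Theorem 2.** *The doubling learner runs in polynomial time. With probability at least $1-(2L+1)T\beta$, every task ends with error at most $\epsilon$, and for every hierarchy of slack $\eta\le\sqrt\epsilon/(16L)$ the total number of examples is at most*

$$50L^2\Lambda B=\tilde O(nR+W/\epsilon^2).$$

*Proof.* The predictors form a single circuit with at most $T$ gates, so they can be evaluated in polynomial time. There are at most $LT$ aggregations.

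By a union bound, with the stated probability all of the following hold:

- every aggregation satisfies Theorem 1;
- every call to the base learner succeeds;
- every estimate in step 2 is accurate to within $\alpha$.

The last point follows from Hoeffding's inequality, since $n_j\ge a$. Assume this event.

A predictor accepted at stage $j$ is within $\rho_j$ of its task, and a predictor from the base learner is within $\rho_L$. So all errors are at most $\epsilon$. Moreover, a task rejected at stage $j$ ends with a predictor within $\rho_{j+1}$.

Fix a hierarchy, a stage $j<J$ and a node $v\in\mathcal C_j$. We claim that stage $j$ rejects at most $24L\Lambda r_v$ tasks below $v$. If not, take the first $m=\lfloor24L\Lambda r_v\rfloor+1$ of them, together with their final predictors. Apply Lemma 1 with $\rho=\rho_{j+1}$ and $\delta=1/(8L)$. Its hypothesis holds because $\ln(1+32L/\epsilon)\le\Lambda$.

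Since $\rho_{j+1}+\eta\le\sqrt\epsilon$, one of these tasks $t$ has a combination $h_c$ of earlier predictors with

$$\|h_c-f_t\|\le\rho_{j+1}+2\eta+\delta\sqrt\epsilon\le\rho_j-\frac{\sqrt\epsilon}{4L},\qquad\|c\|_1\le20L\sqrt{\Lambda2^j}.$$

As $\rho_j\ge\sqrt\epsilon/2$, the first inequality gives

$$\|h_c-f_t\|^2\le\rho_j^2-\frac{\epsilon}{8L}=\rho_j^2-3\alpha.$$

The second gives $4\lambda_j(1+\|c\|_1)\le84C_0L\Lambda/\sqrt a\le\alpha$, by the choice of $a$. By Theorem 1, the predictor fitted to task $t$ at stage $j$ has error at most $\rho_j^2-2\alpha$. It is therefore accepted. This contradiction proves the claim.

So at most $24L\Lambda M_j$ tasks reach stage $j+1$. By Lemma 3, the total number of examples is at most

$$2n_0T+\sum_{j<J}2n_{j+1}\cdot24L\Lambda M_j\le2B+48L^2\Lambda B.\qquad∎$$

The second learner makes no adaptive requests. It has a budget parameter $N$.

**Long-tail learner.** Let $S_0$ contain all tasks. For $1\le j\le J$, put each task in $S_j$ with probability $p_j=\min\{1,N/n_j\}$, independently over tasks and stages. Each member of $S_j$ receives $n_j$ fresh examples for stage $j$.

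1. Fit the tasks in $S_J$ with the base learner.
2. For $j=J-1,\dots,0$, fit each task in $S_j$ by aggregating the predictors made at stage $j+1$.
3. Output the predictors of stage $0$.

The fraction of tasks which receive a sample of size $n_j$ is inversely proportional to $n_j$, as in Zipf's law. Kong et al. [13] observed, for mixtures of linear regressions, that a few large tasks can make up for many small ones.

**Theorem 3.** *Let $\beta\le\epsilon/(16(L+1))$, and suppose the tasks have a hierarchy of slack $\eta$ with $NT\ge4LB/\epsilon$. The long-tail learner runs in polynomial time, uses at most $2LNT$ examples in expectation, and outputs predictors with*

$$\mathbb E\,\frac1T\sum_t\|g_t-f_t\|^2\le\epsilon+L\eta^2.$$

*In particular, $\tilde O(nR/\epsilon+W/\epsilon^3)$ examples suffice.*

*Proof.* The running time is bounded as in Theorem 2. The expected number of examples is at most $n_0T+LNT\le2LNT$.

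Imagine running stage $j$ on every task $t$, whether or not $t\in S_j$, and call the result $g_t^j$. Let $e_j$ be the expected average error of these predictors. Errors never exceed $4$, so $e_J\le\epsilon/4+4\beta$.

The set $S_{j+1}$ is independent of the tuple $(g_t^{j+1})_{t\le T}$. Condition on that tuple and apply Lemma 2 to each family in $\mathcal C_j$. Use the resulting coefficients in Theorem 1. Since $1/p_{j+1}-1\le n_{j+1}/N$ and $r_v\le2^j$,

$$e_j\le e_{j+1}+\eta^2+\frac{n_{j+1}M_j}{NT}+4\lambda_j(1+2^{j/2})+4\beta.$$

The third term is at most $\epsilon/(4L)$ by Lemma 3. The fourth is at most $8C_0\sqrt{\Lambda/a}\le\epsilon/(4L)$. Summing over the $J\le L$ stages gives

$$e_0\le\frac{3\epsilon}4+4(L+1)\beta+L\eta^2\le\epsilon+L\eta^2.\qquad∎$$

### 4.4. Generalizations

The proofs never use the fact that the partitions $\mathcal C_j$ are nested. They hold for any partitions into families of width at most $2^j$, with any $B$ which satisfies the conclusion of Lemma 3. So the learners also exploit taxonomies which cut across one another.

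Both theorems also hold for halfspaces $y=\operatorname{sign}\langle w_t,x\rangle$ under standard Gaussian inputs. Here a task is a unit vector $w_t$, a predictor is a vector in the unit ball, and the error is the squared Euclidean distance. Only aggregation and validation need to change.

Let $\hat w=\sqrt{\pi/2}\cdot\frac1N\sum_iy_ix_i$. Its mean is $w_t$, and sub-Gaussian concentration gives $|\langle\hat w-w_t,g_s\rangle|\le\lambda/2$ for every $g_s$ in the dictionary, with probability at least $1-\beta$. Minimizing $|h_c|^2-2\langle\hat w,h_c\rangle+\lambda\|c\|_1$ and projecting on the unit ball then gives the conclusion of Theorem 1. The error $|g|^2-2\langle w_t,g\rangle+1$ can be estimated from a fresh $\hat w$.

## 5. Lower Bounds

### 5.1. When the tree is known

Consider a regular tree of depth $D$, with $K_\ell$ nodes of width $r_\ell$ at depth $\ell$ and $K_D=T$. Let $d=r_0>r_1>\dots>r_D=1$, and let all these numbers be powers of two. Assume that $K_\ell r_\ell$ is nondecreasing for $\ell\ge1$, so that no node is wider than its children put together.

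Take $P$ uniform on $d$ points, and noiseless $\pm1$ labels. Memorization is a base learner with $n=\tilde O(d/\epsilon)$. At fixed accuracy, our learners use $\tilde O(\sum_\ell K_\ell r_\ell r_{\ell-1})$ examples.

**Proposition 1.** *Suppose a learner knows this tree and has expected average error at most $1/2$ on all tasks consistent with it. On some such tasks, its expected number of examples is at least*

$$\frac1{2\log_2d}\sum_{\ell=1}^DK_\ell r_\ell r_{\ell-1}.$$

*Proof.* Choose the $\ell$ with the largest term, noting that $D\le\log_2d$. Divide the inputs into $r_{\ell-1}$ equal cells. Divide the leaves, from left to right, into $K_\ell r_\ell$ equal groups. Label each pair of a group and a cell with an independent random sign.

A node at depth $i<\ell$ spans at most $r_{\ell-1}\le r_i$ dimensions. A node at depth $i\ge\ell$ meets $\max\{1,K_\ell r_\ell/K_i\}\le r_i$ groups. So the tasks are consistent with the tree. Each example reveals one sign, and each unrevealed sign has expected squared error at least $1$. Hence half of the signs must be revealed, in expectation. ∎

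Some logarithmic factor must also be paid for not knowing the tree. Take $T=d2^d$ independent random sign patterns on $d$ points. A learner which is told which tasks are identical needs $O(d2^d)=O(T)$ examples. Any other learner needs $dT/2=\Omega(T\log T)$, by the same counting.

### 5.2. Model for the computational bound

We use a weak form of the partite planted clique conjecture of Brennan and Bresler [5]. A graph has $2k$ given parts of $q$ vertices each. In the *null* case, each edge is present independently with probability $1/2$. In the *planted* case, we also pick one uniform vertex from each part and join the picked vertices into a clique.

**Assumption.** For some integer $b\ge2$ and $q=k^b$, no randomized polynomial time algorithm distinguishes the two cases with advantage at least $1/2$ for all large $k$.

The hard tasks depend on a few Boolean variables, as in Langford's own worked example. An input is a pair $(i,z)\in[k]\times\{\pm1\}^q$, and labels are $\pm1$. The class $H_\theta$ contains the zero function and the functions

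$$f_\pi(i,z)=\theta z_{\pi(i)},\qquad\pi:[k]\to[q].$$

An *instance* has $K=kq$ families, each consisting of $k$ tasks with the same target in $H_\theta$. It also has $kq-k$ further tasks with arbitrary targets in $H_\theta$. Thus $k^2q\le T\le2k^2q$, and there is a hierarchy with $R\le2kq$ and $W=k^2q$.

These instances have the following upper bounds at accuracy $1/\operatorname{polylog}k$. The first three follow from Hoeffding's inequality and a union bound, and they hold even if the tasks have different input distributions.

- Least squares over $H_\theta$ takes polynomial time, since each $\pi(i)$ can be chosen separately. As $\ln|H_\theta|=O(k\log k)$, it learns one task from $n=k\operatorname{polylog}k$ examples.
- If the families are known, pooling their examples needs $\operatorname{polylog}k$ per task. The further tasks are at most a $1/k$ fraction and can be ignored.
- If the families are hidden, there are at most $(2kq)^T|H_\theta|^{2kq}=e^{O(T\log k)}$ possible tuples of targets. Exhaustive least squares needs $\operatorname{polylog}k$ examples per task.
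- With a common input distribution, Theorem 3 needs $\operatorname{polylog}k$ examples per task on average, in polynomial time.

### 5.3. Both conditions are necessary

**Theorem 4.** *Under the Assumption, no polynomial time learner which is not told the families can do either of the following on all instances, for all large $k$. The learner may output any predictors which can be evaluated in polynomial time.*

*(a) With uniform inputs and $\theta=1/(2\lceil\ln k\rceil)$, reach expected average error $\theta^2/40$ from $k$ examples of every task.*

*(b) With $\theta=1$, noiseless labels and a separate input distribution for each task, reach expected average error $1/80$ from $kT/80$ examples, allocated adaptively among the tasks. Each error is measured under the task's own distribution.*

*Proof.* We turn such a learner into a distinguisher. We may clip its predictors to $[-1,1]$.

*The rows.* The edges between the first $k$ parts and the last $k$ parts give a $\pm1$ matrix. It has $kq$ *original* rows, each made of $k$ blocks of $q$ entries. In the null case all entries are uniform. In the planted case there are a uniform $\pi:[k]\to[q]$ and $k$ special rows which have $+1$ at position $\pi(i)$ of every block $i$. All other entries are uniform.

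Generate $K-1$ more groups of $k$ special rows, each group with its own independent $\pi$. Shuffle all $T$ rows. Each row will become one task.

In the planted case, the $K$ groups of special rows are exchangeable, and they contain at least half of all rows. Let $t^*$ be a uniformly chosen row which is both original and special. By exchangeability, its expected error is at most twice the expected average error. Likewise, its expected number of examples is at most twice the average.

*Part (a).* Let $h=\lceil\ln k\rceil$. We first turn each entry into $h$ weak copies, by a cloning step in the style of [6]. Let $U$ be uniform on $\{\pm1\}^h$, and let $U_\theta$ be the product distribution with means $\theta$. Since $(1+\theta)^h\le2$, the measure $2U-U_\theta$ is a probability distribution.

Replace an entry $+1$ by a draw from $U_\theta$, and an entry $-1$ by a draw from $2U-U_\theta$. A uniform entry becomes $h$ independent uniform signs. A forced entry becomes $h$ independent signs of mean $\theta$. We now have $h$ independent copies of each block.

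To make an example from a row, draw $i\in[k]$ and $y\in\{\pm1\}$ uniformly, and let $z$ be $y$ times an unused copy of block $i$. The input $(i,z)$ is uniform for every row. The target is $f_\pi$ for a special row and $0$ for any other row.

Make $2k$ examples per row. A given block is needed more than $h$ times with probability at most $2^h/h!=k^{-\omega(1)}$. So, up to total variation $o(1)$, these are independent examples from the stated tasks.

Give $k$ examples per task to the learner. For each original row $t$, compute the mean of $y\,g_t(x)$ over its other $k$ examples. Answer "planted" if one of these means is at least $\theta^2/4$.

In the null case, the held-out labels of original rows are independent fair signs. By Hoeffding's inequality, we answer "planted" with probability at most $kq\,e^{-k\theta^4/32}+o(1)=o(1)$.

In the planted case, Markov's inequality gives $\|g_{t^*}-f_{t^*}\|^2\le\theta^2/4$ with probability at least $4/5-o(1)$. Since $\|f_{t^*}\|=\theta$, this implies

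$$\mathbb E[y\,g_{t^*}(x)]=\langle f_{t^*},g_{t^*}\rangle\ge\theta^2/2.$$

The held-out mean then exceeds the threshold with probability $1-o(1)$. The advantage is $4/5-o(1)$, contradicting the Assumption.

*Part (b).* For each row $t$ and block $i$, draw a fair sign $y_{ti}$. Let $x_{ti}=(i,z)$, where $z$ is $y_{ti}$ times that block. Task $t$ is the uniform distribution on its $k$ labeled points.

A special row is labeled by $f_\pi$. With probability $1-o(1)$, every block of every other row contains a $+1$, so those rows are also labeled by members of $H_1$.

Run the learner, answering its requests from these distributions. For each original row $t$, compute

$$\frac1k\sum_{i:\ x_{ti}\text{ was never drawn for task }t}y_{ti}\,g_t(x_{ti}).$$

Answer "planted" if one of these numbers is at least $1/4$.

In the null case, the unseen signs are independent of their inputs and of everything the learner saw. We answer "planted" with probability at most $kq\,e^{-k/32}=o(1)$.

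In the planted case, apply Markov's inequality twice. With probability at least $4/5-o(1)$, task $t^*$ has error at most $1/4$ and received at most $k/4$ examples. Its correlation over all $k$ points is then at least $1/2$. The points which were drawn contribute at most $1/4$ of this, so we answer "planted". Again the advantage is $4/5-o(1)$. ∎

Deng and Qiao [10] proved that empirical risk minimization over hidden clusters of tasks is NP-hard. Theorem 4 uses a stronger assumption, but it rules out every efficient learner, including those which never search for the clusters.

## 6. Examples

### 6.1. Information hierarchies

Consider a directory of documents, where task $t$ predicts the probability that a document is relevant to topic $t$. Topics in one section may be mixtures of a few themes, and those themes may be mixtures of the themes of the enclosing section. This is a hierarchy in the sense of Section 4.1. Theorem 3 obtains its savings without a directory being built. It is enough to label many documents for a few random topics, fewer for a larger set of topics, and so on.

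### 6.2. Deep neural nets

Langford proposed freezing one layer of a network at each step from the root to a leaf. Suppose each child of the root computes arbitrary nonlinear features, and all deeper nodes apply linear layers. Then $W$ is the number of weights in the linear layers. If the deeper hidden layers are nonlinear too, the tasks which share a last hidden layer still form a family of that layer's width.

The long-tail learner itself builds a network by freezing layers. The predictors for $S_j$ are clipped linear units whose inputs are the predictors for $S_{j+1}$. There are at most $\lceil\log_2n\rceil$ such layers, whatever the depth of the hidden tree.

## 7. Conclusion and Discussion

For linear representations, the value of being told a hierarchy depends on how the data are collected. With a common input distribution and unequal sample sizes, a hidden hierarchy can be exploited at its parameter count, up to logarithmic factors at fixed accuracy. If either condition is removed, knowing the hierarchy can save an efficient learner exponentially many examples, assuming planted cliques are hard to detect.

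Our learners do not output a tree, and the tree need not be identifiable from the tasks. We have also not shown that the dependence on $\epsilon$ is optimal. The term $W/\epsilon^2$ comes from the slow rate of the Lasso, and we do not know whether $W/\epsilon$ is possible in polynomial time.

Finally, Langford's model allows arbitrary nested hypothesis spaces. Our upper bounds use such spaces only through their approximate linear dimension. It remains open which other kinds of bias can be exploited efficiently when the hierarchy is hidden.

## Appendix A. Notation

- $T$, $f_t$, $g_t$: the number of tasks, the $t$th task, and a predictor for it.
- $n$, $\beta$: the sample size and failure probability of the base learner.
- $r_v$, $\eta$: the width of node $v$, and the slack of the hierarchy.
- $R$, $W$: the total width at depth one, and the number of deeper parameters.
- $n_j$, $J$, $L$: the sample size at stage $j$, the last stage, and the bound $\lceil\log_2n\rceil$ on $J$.
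- $\mathcal C_j$, $M_j$: the highest families of width at most $2^j$, and their total width.
- $B=nR+2aW$: the cost of the hierarchy, where $a=\tilde O(1/\epsilon^2)$.

## Appendix B. Proof of the Aggregation Theorem

The loss $l(u,y)=\psi(u)-2yu$ is convex and $4$-Lipschitz in $u$, and $l(0,y)=0$. For $\phi\in[-1,1]$,

$$(\operatorname{clip}(u)-\phi)^2\le l(u,\phi)+\phi^2\le(u-\phi)^2.$$

Both inequalities are equalities for $|u|\le1$. The upper bound holds because $\psi(u)\le u^2$. For $u>1$ the middle expression is $(1-\phi)^2+2(u-1)(1-\phi)$, which gives the lower bound. The case $u<-1$ is symmetric.

Let $\mathcal L(c)=\mathbb E\,l(h_c(x),y)$, and let $\hat{\mathcal L}(c)$ be its empirical version. The loss is affine in $y$, so

$$\|\operatorname{clip}(h_c)-f\|^2\le\mathcal L(c)+\|f\|^2\le\|h_c-f\|^2.\tag{1}$$

The class $\{h_c:\|c\|_1\le s\}$ has Rademacher complexity at most $s\sqrt{2\ln(2m)/N}$, and its losses are bounded by $4s$. Symmetrization, contraction and McDiarmid's inequality (see [3]) give

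$$\sup_{\|c\|_1\le s}|\hat{\mathcal L}(c)-\mathcal L(c)|=O\Big(s\sqrt{\ln(2m/\beta')/N}\Big)$$

with probability at least $1-\beta'$.

Apply this for $s=1,2,4,\dots$, stopping at the first value which is at least $1/\lambda$. There are at most $2N$ such values, so take $\beta'=\beta/(2N)$. For large enough $C_0$, with probability at least $1-\beta$,

$$|\hat{\mathcal L}(c)-\mathcal L(c)|\le\lambda(1+\|c\|_1)\qquad\text{whenever }\|c\|_1\le1/\lambda.$$

Let $\hat c$ be the computed solution. For any $c$ with $\|c\|_1\le1/\lambda$,

$$\mathcal L(\hat c)\le\hat{\mathcal L}(\hat c)+\lambda\|\hat c\|_1+\lambda\le\hat{\mathcal L}(c)+\lambda\|c\|_1+2\lambda\le\mathcal L(c)+2\lambda\|c\|_1+3\lambda.$$

Together with (1), this proves the theorem for such $c$. If $\|c\|_1>1/\lambda$, the claimed bound exceeds $4$ and holds trivially. ∎
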